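# Matching every oracle in sparse scalar-on-function regression: the optimal price of an unknown support

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scalar-on-function regression with many predictors, the functional oracle property of Fathi, Cremona and Severino (2025) compares an adaptive lasso with one oracle, least squares on the active predictors. It requires strong signals and an irrepresentable condition. We remove both requirements from the comparison and enlarge the class of oracles. Under a restricted eigenvalue condition, a selection-and-shrinkage estimator recovers the support at a much smaller signal. With no signal condition and a data-driven sieve dimension, it satisfies an oracle inequality with leading constant one. For Gaussian errors and an arbitrary design, we then show that *every* estimator that knows the support, linear or not, can be matched pointwise, up to a factor $1+u$ in its noise variance and an additive remainder. For polynomially ill-posed designs we prove a matching lower bound on this remainder. With $p_0$ active predictors among $p$ and sieve dimension $m$, both costs can be made negligible if and only if $\log(ep/p_0)=o(m)$.

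## 1 Introduction

Regression on many curves poses two difficulties. The relevant curves must be found, and each of their coefficients solves an ill-posed inverse problem. An oracle property asserts that the first difficulty adds nothing to the second. We study it in the model

$$Y_i=\sum_{j=1}^p\langle\beta_j^*,X_{ij}\rangle_{\mathbb H}+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

The predictors lie in a separable Hilbert space $\mathbb H$. The coefficients lie in a subspace $\mathbb K$ with a stronger norm and vanish outside a set $\mathcal A$ of size $p_0$.

Fathi, Cremona and Severino (2025), hereafter FCS, introduced SOFIA, an adaptive lasso on an $m$-dimensional sieve of $\mathbb K$. Their Theorem 2 states that SOFIA selects $\mathcal A$ with probability tending to one. It also bounds by $o_P(\tau_m/\sqrt n)$ the $\mathbb K$-distance from SOFIA to least squares on $\mathcal A$ and, when the coefficient tails are small, to $\beta^*$. Here $1/\tau_m$ bounds from below the empirical covariance of the active predictors on the sieve. The hypotheses include a restricted eigenvalue (RE) condition with constant $\alpha_m$, an irrepresentable condition, and

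$$b_m^2\gg\max(\tau_m,\alpha_m^{-2})^2\,\frac{p_0^2\log p}{n},\tag{2}$$

where $b_m$ is the smallest norm of a truncated active coefficient.

Such a statement gives no information when one coefficient is weak, which is where sparse estimators can behave worst (Leeb and Pötscher, 2008). It also concerns a modest oracle, since a statistician who knew $\mathcal A$ would shrink, threshold or use a prior. Finally, FCS leave the choice of $m$ open. We address these three points.

### 1.1 Related works

Roche (2023) proves oracle inequalities for the prediction error of the functional lasso. Guo, Li and Hsing (2023) obtain selection consistency under an irrepresentable condition, and the oracle prediction rate after selection. Wu, Luo and Zhang (2026) treat generalized models, and their oracle rate presupposes consistent selection.

For the coefficients themselves, Mostafaiy (2026) obtains minimax rates with a fixed number of predictors. With one predictor, Comte and Johannes (2012) choose the sieve dimension at the cost of a constant factor, and Meister (2011) obtains sharp minimax constants. In sparse additive models, the separate costs of estimation and selection are known in order of magnitude (Raskutti, Wainwright and Yu, 2012).

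The closest general work is Juditsky and Nemirovski (2021). They aggregate pilot estimates attached to finitely many convex sets by pairwise tests, with a dedicated routine for Euclidean norms and guarantees governed by pairs of sets. Our Theorem 2 follows this architecture. It also uses noise splitting (Nemirovski, 2000) and the modulus of continuity (Donoho, 1994). The proof of our Lemma 1 uses the symmetrization behind the Kirszbraun–Minty extension theorem (Minty, 1962). Bousquet, Kane and Moran (2019) use a related minimax argument for densities.

Our lower bound rests on random coding and soft covering (Han and Verdú, 1993; Cuff, 2013). It exploits the known jump in the estimation error of a good code at capacity (Merhav, Guo and Shamai, 2010).

The estimator of Theorem 1 combines a nearly minimal penalty (Birgé and Massart, 2007), weakly geometric blocks (Cavalier and Tsybakov, 2002) and the rule of Lepski (1990). Its shrinkage step is a minimax linear estimator (Juditsky and Nemirovski, 2018) over an estimated parameter set, an idea of Ben-Haim and Eldar (2007). The selection scale $\sqrt{m\log p}+\log p$ is known from the Gaussian matrix model (Butucea et al., 2023).

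### 1.2 Our contributions

Theorem 1 is a finite-sample result for sub-Gaussian errors under the RE condition. It yields all three conclusions of FCS, without the irrepresentable condition and with a squared signal smaller than (2) by a diverging factor. With no signal condition, it gives an oracle inequality in the norm of $\mathbb K$ with leading constant one, including when $m$ is chosen from the data.

Theorem 2 extends the comparison to every oracle and every design. Theorem 3 shows that its trade-off between noise inflation and remainder is optimal. This gives a necessary and sufficient condition for the oracle property in its universal form.

These results concern new estimators, not SOFIA, and take the error variance as known.

## 2 Mathematical framework

Let $K=\sum_l\theta_l\,v_l\otimes v_l$ be a positive definite trace-class operator on $\mathbb H$. As in FCS, $\mathbb K$ is the Hilbert space with orthonormal basis $\phi_l=\sqrt{\theta_l}\,v_l$. We write $\|\cdot\|$ for the norms of $\mathbb K$ and $\mathbb K^p$ and for operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $|\cdot|$ for the Euclidean norm.

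### 2.1 Model

**Assumption 1.** Model (1) holds with deterministic predictors. The vector $\beta^*\in\mathbb K^p$ vanishes outside $\mathcal A$, where $1\le|\mathcal A|=p_0<p$. The errors are independent and centered, have known variance $\sigma^2$, and satisfy $\mathbb P(|\varepsilon_i|>t)\le2\exp\{-t^2/(\psi\sigma)^2\}$ for a constant $\psi$.

Define $(X\beta)_i=n^{-1/2}\sum_j\langle\beta_j,X_{ij}\rangle_{\mathbb H}$, $y=Y/\sqrt n$ and $\sigma_n=\sigma/\sqrt n$. Then $y=\mu+\xi$, where $\mu=X\beta^*$ and $\operatorname{Cov}\xi=\sigma_n^2\,\mathrm{Id}$.

### 2.2 Finite-dimensional approximation

Let $\mathbb K^{(m)}=\operatorname{span}(\phi_1,\dots,\phi_m)$. The componentwise projections of $\beta$ on $\mathbb K^{(m)}$ and on its complement are $\beta^{(m)}$ and $\beta^{(m)\perp}$. Let $\mathbb K_{S,m}$ consist of the vectors that vanish outside $S$ and have components in $\mathbb K^{(m)}$.

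The orthogonal projection on $X\mathbb K_{S,m}$ is $P_{S,m}$, and $Z_{S,m}:\mathbb R^n\to\mathbb K_{S,m}$ is the least squares map. The sieve oracle of FCS is $Z_{\mathcal A,m}y$. Put

$$b_m=\min_{j\in\mathcal A}\|\beta_j^{*(m)}\|,\qquad B_m=|X\beta^{*(m)\perp}|^2 .$$

FCS pass to a truncated model, their equation (6), in which $B_m=0$. We keep this truncation error in the analysis.

### 2.3 Restricted eigenvalue condition

Fix a maximal model size $k\ge p_0$ and a maximal dimension $M\ge3$. Set

$$\tau_m(S)=\sup_{0\ne\delta\in\mathbb K_{S,m}}\frac{\|\delta\|^2}{|X\delta|^2},\qquad\bar\tau_m=\max_{|S|\le2k}\tau_m(S).$$

**Assumption 2.** $\bar\tau_M<\infty$.

Then $\|Z_{S,m}\|^2=\tau_m(S)$. The RE condition of FCS requires $|X\delta|\ge\alpha_m\|\delta\|$ on the sieve whenever $\sum_{j\notin J}\|\delta_j\|\le3\sum_{j\in J}\|\delta_j\|$ for some $|J|\le p_0$. Every vector with at most $2p_0$ nonzero components qualifies. Their condition therefore implies Assumption 2 with $k=p_0$, $M=m$ and $\bar\tau_m\le\alpha_m^{-2}$.

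### 2.4 Asymptotic assumptions

The next condition is needed only for the lower bound and the explicit rates.

**Assumption 3 (polynomial ill-posedness).** There are constants $\eta,c_1>0$ such that $\bar\tau_m\le c_1m^\eta$ for $1\le m\le M$. Moreover, for $0\le m\le M$ and every $\delta$ with at most $2k$ nonzero components,

$$|X\delta^{(m)\perp}|^2\le c_1(m+1)^{-\eta}\|\delta^{(m)\perp}\|^2 .$$

It implies $\bar\tau_m\asymp m^\eta$, the polynomial regime of Corollary 2 of FCS. Correlations between predictors need not be small.

### 2.5 The estimator

For sufficiently large constants $C_0$ and $C_1$, depending only on $\psi$, put

$$L=\log p+\log^3M,\qquad w_m=\sigma_n^2(\sqrt{mL}+L),\qquad\lambda_m=C_0w_m .$$

**Selection.** For $m\le M$, let $\hat{\mathcal A}_m$ minimize over $|S|\le k$ the criterion

$$\mathrm{Cr}_m(S)=D(S,m)+|S|\lambda_m,\qquad D(S,m)=|y-P_{S,m}y|^2+|S|m\sigma_n^2.\tag{3}$$

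Each predictor is charged its expected noise contribution and an allowance for fluctuations.

**Shrinkage.** Split the frequencies into the blocks $\{l:\varrho^{r-1}\le l<\varrho^r\}$, $r\ge1$, where $\varrho=1+1/\log M$. A *cell* $I$ is one block of one predictor, and $\Pi_I$ is the projection on it.

Given $(S,m)$, write $Z=Z_{S,m}$ and $\tau=\tau_m(S)$. Estimate the norm of the coefficient in each cell by

$$\hat a_I=\big(\|\Pi_IZy\|^2-\sigma_n^2\|\Pi_IZ\|_{\rm HS}^2\big)_+^{1/2},$$

rounded down to a multiple of $\sigma_n\sqrt\tau$. For an operator $W$ on $\mathbb K_{S,m}$, let

$$\rho(W,a)^2=\sup_h\mathbb E\|(W-\mathrm{Id})h\|^2+\sigma_n^2\|WZ\|_{\rm HS}^2 .$$

The supremum is over random $h\in\mathbb K_{S,m}$ with $\mathbb E\|\Pi_Ih\|^2\le a_I^2$ for all $I$. Let $\hat W$ minimize, with a fixed rule for ties,

$$\rho(W,\hat a)+\nu\|W-\mathrm{Id}\|,\qquad\nu=\sqrt{\tau k\lambda_m}.\tag{4}$$

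If $\lambda_m\ge m\sigma_n^2$ we take $\hat W=\mathrm{Id}$, which is a minimizer because $\nu\ge\sigma_n\|Z\|_{\rm HS}$. The estimator is $\hat\beta^{(m)}=\hat WZy$ with $S=\hat{\mathcal A}_m$, and it is zero if this set is empty.

**Choice of dimension.** With $D_m=D(\hat{\mathcal A}_m,m)$, let

$$\hat m=\min\{m:\ D_m\le D_{m'}+C_1k\lambda_{m'}\text{ for all }m\le m'\le M\}.$$

## 3 Theoretical results

Our first benchmark is an oracle that knows $\mathcal A$ and the norm of $\beta^*$ in every cell. For a linear map $G:\mathbb R^n\to\mathbb K^p$, define

$$\mathcal R_m(G)=\sup_h\mathbb E\|G(Xh+\xi)-h\|^2 .$$

The supremum is over random $h\in\mathbb K_{\mathcal A,m}$, independent of $\xi$, with $\mathbb E\|\Pi_Ih\|^2\le\|\Pi_I\beta^*\|^2$ for all $I$. For $G=Z_{\mathcal A,m}$, this is the variance of the sieve oracle.

**Theorem 1 (Functional oracle property without a minimum signal).** *Let Assumptions 1 and 2 hold. There are $c,C>0$, depending only on $\psi,C_0,C_1$, such that with probability at least $1-Ce^{-L}$ the following holds for all $m\le M$.*

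*(i) If $B_m\le c\lambda_m$ and $b_m^2\ge C\bar\tau_m\lambda_m$, then $\hat{\mathcal A}_m=\mathcal A$.*

*(ii) Suppose only that $B_m\le k\lambda_m$. Let $(\hat\beta,S)$ be either $(\hat\beta^{(m)},\hat{\mathcal A}_m)$ or $(\hat\beta^{(\hat m)},\hat{\mathcal A}_{\hat m})$. Then, simultaneously for all linear $G$,*

$$\|\hat\beta-\beta^*\|\le\mathcal R_m(G)^{1/2}+C\{1+\chi(G)\}\,\Delta_m,$$

*where $\chi(G)$ is the norm of $GX-\mathrm{Id}$ on $\mathbb K_{S,m}$ and*

$$\Delta_m=\sqrt{\tau_m(S\cup\mathcal A)\,k\lambda_m}+\|\beta^{*(m)\perp}\|.$$

The stochastic part of $\Delta_m^2$ has $\sqrt{mL}+L$ where the variance of the sieve oracle has $m$. Corollary 2 below removes the factor $\chi(G)$.

To compare with FCS, recall that their Assumption 2 provides constants $\gamma>1$ and $b_2$ with

$$\theta_l\langle X_{ij},v_l\rangle_{\mathbb H}^2\le b_2l^{-\gamma}\quad(j\in\mathcal A),\qquad p_0=o(m^{(\gamma-1)/2}).\tag{5}$$

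**Corollary 1.** *In the truncated model, let Assumption 1, the RE condition of FCS and (5) hold. Take $k=p_0$ and $M=m\to\infty$. If $b_m^2\ge C\alpha_m^{-2}\lambda_m$, then $\mathbb P(\hat{\mathcal A}_m=\mathcal A)\to1$ and, with $\tau_m=\tau_m(\mathcal A)$,*

$$\|\hat\beta^{(m)}-Z_{\mathcal A,m}y\|+\|\hat\beta^{(m)}-\beta^{*(m)}\|=O_P\big(\sqrt{p_0m\tau_m/n}\big)=o_P(\tau_m/\sqrt n).$$

Together with the tail condition of FCS, this gives all three conclusions of their theorem. By (5), $\tau_m\ge m^\gamma/b_2$. Since $\lambda_m=O(m\log p/n)$, our requirement on $b_m^2$ is weaker than (2) by a factor of order at least $p_0^2m^{\gamma-1}$.

We turn to arbitrary oracles. When $p>n$, differences of $\mathbb K$-losses generally have no unbiased estimate. Two candidates can be compared reliably when one of them has the correct support, but comparisons between two wrong candidates may be arbitrary. The following deterministic lemma shows that this is enough.

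**Lemma 1.** *Let $f_1,\dots,f_N$ lie in a Hilbert space. Put $e_{ij}=(f_i-f_j)/\|f_i-f_j\|$, with $e_{ij}=0$ if $f_i=f_j$. For any real numbers $g_{ij}=-g_{ji}$, there is $\bar f$ in the convex hull of the $f_i$ such that, for every $i$ and every $b$,*

$$\|\bar f-b\|^2\le\|f_i-b\|^2+2\max_j\big(\langle e_{ij},b\rangle-g_{ij}\big)^2 .$$

An *oracle family* assigns a measurable estimator $O_S:\mathbb R^n\to\mathbb K^p$ to each set $S$ of size $p_0$. The risk at noise variance $(1+u)\sigma^2$ is

$$\mathrm{Risk}_u(O,\beta)=\mathbb E\|O(X\beta+\sqrt{1+u}\,\xi)-\beta\|^2 .$$

For $\mathcal F\subseteq\mathbb K$, let $\mathcal F_S$ consist of the vectors with components in $\mathcal F$ that vanish outside $S$. Define

$$\Lambda=\log(ep/p_0),\qquad\omega(t)=\sup\{\|\delta\|:\ \delta\in\mathcal F_T,\ |T|\le2p_0,\ |X\delta|\le t\}.$$

**Theorem 2 (Universal functional oracle property).** *Let the errors be Gaussian, the design arbitrary, and $\mathcal F$ convex and symmetric. For every oracle family and every $u>0$, there is one estimator $\check\beta$ such that, for all $|S|=p_0$ and all $\beta\in\mathcal F_S$,*

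$$\mathrm{Risk}_0(\check\beta,\beta)\le\mathrm{Risk}_u(O_S,\beta)+4\,\omega^2\Big(\sigma_n\sqrt{2(1+1/u)\,p_0\Lambda}\Big).$$

The theorem involves no sieve, eigenvalue condition or signal condition. For $\mathcal F=\mathbb K^{(m)}$ and $u\le1$, the remainder is at most $16\sigma_n^2\bar\tau_mp_0\Lambda/u$.

The factor $1/u$ arises from splitting the noise, and the next theorem shows that no other method avoids it. Define the smallest remainder that is achievable against all oracle families of finite risk:

$$\mathrm{Price}_m(u)=\sup_{(O_S)}\ \inf_{\tilde\beta}\ \sup_{|S|=p_0,\ \beta\in\mathbb K_{S,m}}\big\{\mathrm{Risk}_0(\tilde\beta,\beta)-\mathrm{Risk}_u(O_S,\beta)\big\}.$$

**Theorem 3 (Optimal price of an unknown support).** *Let the errors be Gaussian and Assumption 3 hold, with $2\le p_0\le p/8$ and $m\le M$. For $0\le u\le1$, put $\bar u=\max\{u,1/(p_0\Lambda)\}$. There are $c,C>0$, depending only on $c_1$ and $\eta$, such that*

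$$c\min\Big\{\frac\Lambda{\bar u},\,m+\Lambda\Big\}\le\frac{\mathrm{Price}_m(u)}{\sigma_n^2\bar\tau_mp_0}\le C\min\Big\{\frac\Lambda u,\,m+\Lambda\Big\}.$$

*In particular, $\mathrm{Price}_m(u_n)=o(\sigma_n^2\bar\tau_mp_0m)$ for some $u_n\to0$ if and only if $\log(ep/p_0)=o(m)$.*

The bounds match for $u\ge1/(p_0\Lambda)$, and they hold for each design satisfying Assumption 3. The normalization $\sigma_n^2\bar\tau_mp_0m$ is the order of the variance of the sieve oracle. When $\Lambda\ll m\le p_0\Lambda^2$, the price at $u=0$ is of the order of this whole variance, although a vanishing inflation makes it negligible.

For explicit rates, fix $s,R>0$ and let

$$\mathcal F=\{h:\|h^{(m)\perp}\|\le R(m+1)^{-s}\text{ for all }m\ge0\},\qquad m_n=n^{1/(2s+\eta+1)},\qquad r_n=m_n^{-2s}.$$

Write $\mathcal M(\Theta)$ for the minimax value of $\mathrm{Risk}_0$ over $\Theta$.

**Corollary 2.** *Let Assumptions 1 and 3 hold with fixed constants. Suppose that $k=O(p_0)$, $M\ge n^{2/(4s+2\eta+1)}$ and $\log p=o(m_n)$.*

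*(i) Uniformly over $\beta^*\in\mathcal F_{\mathcal A}$,*

$$\|\hat\beta^{(\hat m)}-\beta^*\|^2\le\inf_G\mathcal R_M(G)+o_P(p_0r_n)=O_P(p_0r_n).$$

*(ii) For Gaussian errors, $\mathcal M(\mathcal F_S)\asymp p_0r_n$ for all $|S|=p_0$. For every $\mathcal G\subseteq\mathcal F$ that is star-shaped about zero, one estimator satisfies, for all these $S$,*

$$\sup_{\beta\in\mathcal G_S}\mathrm{Risk}_0(\check\beta,\beta)\le\mathcal M(\mathcal G_S)+o(p_0r_n).$$

For fixed $p_0$, Corollary 2 of FCS gives the rate $n^{-s/(2s+2\eta)}$, with $m$ tuned to $s$ and $\eta$. Part (i) gives $n^{-s/(2s+\eta+1)}$ without this tuning. This rate is faster, since (5) forces $\eta>1$, and it is optimal by part (ii).

## 4 Implementation

The shrinkage step is convex. By semidefinite duality, the supremum in $\rho$ equals

$$\inf\Big\{\sum_It_Ia_I^2:\ t_I\ge0,\ (W-\mathrm{Id})^*(W-\mathrm{Id})\preceq\sum_It_I\Pi_I\Big\}.$$

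Schur complements then turn (4) into a semidefinite program of size polynomial in $km$. A deterministic solver with additive accuracy $\nu$ is sufficient.

For selection, the proof uses only $\mathrm{Cr}_m(\hat{\mathcal A}_m)\le\mathrm{Cr}_m(\mathcal A)$. Thus, whenever SOFIA or another preliminary method finds $\mathcal A$, any descent from its output is sufficient.

Without such a start, we use local search, in the spirit of Zhang (2011) and Axiotis and Sviridenko (2021). Starting from the empty set and keeping $|S|\le k$, add, delete or exchange one predictor as long as (3) decreases by more than $\sigma_n^2$. There are at most $\sum_iY_i^2/\sigma^2$ moves, and each requires $O(kp)$ least squares fits.

**Proposition 1.** *Let $X_j$ be the restriction of $X$ to the $j$th component. Suppose that, for some $\kappa\ge1$ and all $\delta\in\mathbb K_{S,M}$ with $|S|\le2k$,*

$$\kappa^{-1}\sum_j|X_j\delta_j|^2\le|X\delta|^2\le\kappa\sum_j|X_j\delta_j|^2.\tag{6}$$

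*If $k\ge C_\kappa p_0$ for a sufficiently large $C_\kappa$, then Theorem 1 and Corollary 2(i) hold for local search. All constants, including $C_0$ and $C_1$, may now depend on $\kappa$.*

Condition (6) restricts collinearity between predictors and places no restriction on the ill-posedness of each one.

## 5 Conclusions and future work

Matching an oracle in scalar-on-function regression requires neither strong signals nor irrepresentability. For polynomially ill-posed designs, all oracles can be matched at negligible cost exactly when $\log(ep/p_0)$ is small compared with the sieve dimension.

The estimator of Theorem 2 evaluates all $\binom p{p_0}$ oracles, and we have a polynomial-time counterpart only for the linear benchmark of Theorem 1. The bounds of Theorem 3 can differ when $u<1/(p_0\Lambda)$. Unknown error variance and dependent errors are not covered.

## S1 Proofs

### S1.1 Concentration

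The Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the sub-Gaussian Hoeffding inequality give the following. For a symmetric matrix $Q$ of rank at most $r$, a vector $v$ and $x\ge1$, with probability at least $1-4e^{-x}$,

$$|\xi^\top Q\xi-\sigma_n^2\operatorname{tr}Q|\le C\sigma_n^2\|Q\|(\sqrt{rx}+x),\qquad|v^\top\xi|\le C\sigma_n|v|\sqrt x .$$

Suppose that for each $m\le M$ and integer $d\ge1$ we are given at most $e^{CdL}$ deterministic pairs $(Q,v)$ with $\operatorname{rank}Q\le2dm$. Take $x=C'dL$ and apply a union bound. With probability at least $1-Ce^{-L}$, all these pairs satisfy

$$|\xi^\top Q\xi-\sigma_n^2\operatorname{tr}Q|\le C\|Q\|\,dw_m,\qquad|v^\top\xi|\le C|v|\sqrt{dw_m}.\tag{7}$$

These constants do not depend on $C_0$ or $C_1$. In S1.2–S1.4 we work on this event, for the collections specified there.

### S1.2 Selection, and proof of Proposition 1

Put $E(S,m)=|P_{S,m}^\perp\mu|^2$. Fix $m$ and drop it from the notation. For $S=\hat{\mathcal A}_m$, let $n_-=|\mathcal A\setminus S|$, $n_+=|S\setminus\mathcal A|$ and $d=n_-+n_+$. We prove that

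$$E(S)+\lambda n_+\le C(\lambda n_-+B).\tag{8}$$

This is the only property of the selected sets used later. It is clear for $d=0$, because $E(\mathcal A)\le B$. For $d\ge1$, there are at most $p^d$ possible sets $S$.

*Global minimizers.* For two models with projections $P$ and $P'$,

$$D-D'=E-E'+2\langle(P'-P)\mu,\xi\rangle+\xi^\top(P'-P)\xi-\sigma_n^2\operatorname{tr}(P'-P),\tag{9}$$

and $|(P'-P)\mu|\le\sqrt E+\sqrt{E'}$. The matrix $P_{\mathcal A}-P_S$ has norm at most one and rank at most $dm$. Hence (7), (9) and $\mathrm{Cr}(S)\le\mathrm{Cr}(\mathcal A)$ give

$$\tfrac12E(S)\le\tfrac32B+Cdw+\lambda(n_--n_+).$$

This implies (8) when $C_0$ is large.

*Local search.* Put $\mu_j=X_j\beta_j^{*(m)}$, $\mu^\circ=\sum_j\mu_j$ and $E^\circ=|P_S^\perp\mu^\circ|^2$. Let $U=\sum_{j\in\mathcal A\setminus S}|\mu_j|^2$, so that $U\le\kappa E^\circ$ by (6). For $T=S$, or $T=S\cup\{j\}$ with $j\in\mathcal A\setminus S$, define

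$$Q^+=\sum_{j\in\mathcal A\setminus S}(P_{S\cup j}-P_S),\qquad Q_T^-=\sum_{i\in S\setminus\mathcal A}(P_T-P_{T\setminus i}).$$

For $x_j\in X_j\mathbb K^{(m)}$, $j\in\mathcal A\setminus S$, condition (6) gives

$$\Big|\sum_jP_S^\perp x_j\Big|^2\le\kappa\sum_j|x_j|^2\le\kappa^2\sum_j|P_S^\perp x_j|^2 .$$

Hence $\|Q^+\|\le\kappa^2$. By Cauchy–Schwarz,

$$E^\circ=\sum_{j\in\mathcal A\setminus S}\langle\mu_j,(P_{S\cup j}-P_S)\mu^\circ\rangle\le\big(U\,\langle\mu^\circ,Q^+\mu^\circ\rangle\big)^{1/2},$$

so $\langle\mu^\circ,Q^+\mu^\circ\rangle\ge E^\circ/\kappa$.

For $x\in\mathbb R^n$, write $P_Tx=\sum_{i\in T}x_i$ with $x_i\in X_i\mathbb K^{(m)}$. Then $(P_T-P_{T\setminus i})x=P_{T\setminus i}^\perp x_i$, so $\|Q_T^-\|\le\kappa$ by (6). Since $Q_T^-$ annihilates $\mu_j$ for $j\in\mathcal A\cap S$, we get $\langle\mu^\circ,Q_T^-\mu^\circ\rangle\le\kappa^2U\le\kappa^3E^\circ$.

Apply (7) to these matrices with $v=Q\mu$, and use $|\mu-\mu^\circ|^2=B$. This yields

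$$y^\top Q^+y-n_-m\sigma_n^2\ge cE^\circ-C(B+dw),\tag{10}$$

$$y^\top Q_T^-y-n_+m\sigma_n^2\le C(E^\circ+B+dw).\tag{11}$$

No deletion lowers the criterion by more than $\sigma_n^2\le w$. Summing over $S\setminus\mathcal A$ and using (11),

$$n_+(\lambda-w)\le C(E^\circ+B+dw).\tag{12}$$

If $n_-=0$, then $E^\circ=0$. Otherwise, let $j\in\mathcal A\setminus S$ maximize $|(P_{S\cup j}-P_S)y|^2-m\sigma_n^2$, and call the maximum $g$. The left side of (10) is at most $n_-g$.

If $|S|<k$, the stopping rule for additions gives $g\le\lambda+w$. If $|S|=k$, average the stopping rule for exchanges with $j$ over $i\in S\setminus\mathcal A$. By (11),

$$g\le w+C(E^\circ+B+dw)/n_+ .$$

In this case $n_-/n_+\le1/(C_\kappa-1)$, so the term in $E^\circ$ is absorbed in (10).

In all cases $E^\circ\le C(B+dw+n_-\lambda)$, with $C$ independent of $C_0\ge1$. Insert this in (12) and take $C_0$ large. Since $E(S)\le2E^\circ+2B$, we obtain (8). ∎

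### S1.3 Shrinkage

Fix a deterministic pair $(S,m)$ with $1\le|S|\le k$. We use (7) with $d=k$, which allows a union over all such pairs. Put $\bar\beta=Z\mu$ and $\bar a_I=\|\Pi_I\bar\beta\|$. There are at most $3k\log^2M$ cells.

*Step 1: the estimated cell norms.* Let $g_I$ be the component of $Z\xi$ along $\Pi_I\bar\beta$, with $g_I=0$ if $\bar a_I=0$. Let $q_I=\|\Pi_IZ\xi\|^2-\sigma_n^2\|\Pi_IZ\|_{\rm HS}^2$. Before rounding, $\hat a_I=(\bar a_I^2+2\bar a_Ig_I+q_I)_+^{1/2}$. Therefore

$$|\hat a_I-\bar a_I|\le2|g_I|+|q_I|^{1/2}+\sigma_n\sqrt\tau .$$

The quadratic form $\sum_Ig_I^2$ has norm at most $\tau$ and trace at most $3\tau kL$. For each choice of signs, $\sum_I\pm q_I$ is a centered quadratic form of norm at most $\tau$ and rank at most $km$. There are at most $2^{3kL}$ choices. By (7),

$$|\hat a-\bar a|\le C\sqrt{\tau kw_m}.\tag{13}$$

*Step 2: the loss.* A ball of radius $r$ in $\mathbb R^N$ contains at most $\{C(1+r/\sqrt N)\}^N$ integer points. Take $N=\lceil3k\log^2M\rceil$. The number of rounded vectors satisfying (13) is then at most

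$$\exp\{Ck\log^2M\,\log(2+M+L)\}\le e^{CkL}.$$

These vectors form a deterministic set, and each determines a minimizer $W$ of (4). Expand $\|(W-\mathrm{Id})\bar\beta+WZ\xi\|^2$, and apply (7) to the linear and quadratic terms for all these $W$. We obtain

$$\|\hat WZy-\bar\beta\|\le\rho(\hat W,\bar a)+C\|\hat W\|\sqrt{\tau kw_m}.\tag{14}$$

*Step 3: comparison.* Suppose $h$ is feasible for $a$. Multiplying its part in each cell by $\min(1,a_I'/a_I)$ makes it feasible for $a'$, and moves it by at most $|a-a'|$ in root mean square. Thus

$$\rho(W,a)\le\rho(W,a')+\|W-\mathrm{Id}\|\,|a-a'|.\tag{15}$$

For large $C_0$, (13)–(15) bound the loss by $\rho(\hat W,\hat a)+\nu\|\hat W-\mathrm{Id}\|+\nu$. Use the minimality of $\hat W$, up to $\nu$, and then (13) and (15) again. For every $W$ and $a$,

$$\|\hat WZy-\bar\beta\|\le\rho(W,a)+(2\nu+|\bar a-a|)\,\|W-\mathrm{Id}\|+2\nu.\tag{16}$$

### S1.4 Proofs of Theorem 1 and Corollary 1

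*Part (i).* By the definition of $\bar\tau_m$ and by (8),

$$n_-b_m^2/\bar\tau_m\le|P_{S,m}^\perp X\beta^{*(m)}|^2\le C(\lambda_mn_-+B_m).$$

The hypotheses force $n_-=0$. Then (8) gives $\lambda_mn_+\le CB_m<\lambda_m$, so $n_+=0$.

*Part (ii).* Write $E_m=E(\hat{\mathcal A}_m,m)$. Apply (7) and (9) to all pairs of models, with $d=k$. For $m'\le m''$,

$$|D_{m'}-D_{m''}-E_{m'}+E_{m''}|\le\tfrac12(E_{m'}+E_{m''})+Ckw_{m''}.$$

Let $B_m\le k\lambda_m$. Then $E_m\le Ck\lambda_m$ by (8). For large $C_1$, the last display shows that $m$ satisfies the condition defining $\hat m$, so $\hat m\le m$. Applied to $(\hat m,m)$, the same display gives $E_{\hat m}\le Ck\lambda_m$.

Now let $m_1\in\{m,\hat m\}$, $S=\hat{\mathcal A}_{m_1}$ and $\bar\beta=Z_{S,m_1}\mu$. The vector $\bar\beta-\beta^{*(m)}$ lies in $\mathbb K_{S\cup\mathcal A,m}$, and its image under $X$ has norm at most $\sqrt{E_{m_1}}+\sqrt{B_m}$. Hence

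$$\|\bar\beta-\beta^*\|\le C\Delta_m .$$

This settles the case $S=\emptyset$. Otherwise, let $\Pi$ project on $\mathbb K_{S,m_1}$. In (16), take $W=\Pi GX$, restricted to this space, and $a_I=\|\Pi_I\Pi\beta^*\|$. Then

$$\|W-\mathrm{Id}\|\le\chi(G),\qquad|\bar a-a|\le\|\bar\beta-\beta^*\|,\qquad\nu\le\Delta_m .$$

Every $h$ feasible for $a$ is admissible in $\mathcal R_m$, and $\|WZ\|_{\rm HS}=\|\Pi GP_{S,m_1}\|_{\rm HS}\le\|G\|_{\rm HS}$. So $\rho(W,a)^2\le\mathcal R_m(G)$, and the triangle inequality completes the proof. ∎

*Corollary 1.* In the truncated model we may replace $\beta^*$ by $\beta^{*(m)}$. Selection follows from part (i). The sieve oracle is unbiased, with variance at most $\sigma_n^2p_0m\tau_m$.

If $\lambda_m\ge m\sigma_n^2$, then $\hat\beta^{(m)}$ equals this oracle on $\{\hat{\mathcal A}_m=\mathcal A\}$. Otherwise apply part (ii) with $G=Z_{\mathcal A,m}$, for which $\chi(G)=0$ and $\Delta_m^2\le\sigma_n^2p_0m\tau_m$. Finally, (5) gives $p_0m=o(m^\gamma)$ and $m^\gamma\le b_2\tau_m$. ∎

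### S1.5 Proofs of Lemma 1 and Theorem 2

*Lemma 1.* Put $\pi(i,b)=\max_j(\langle e_{ij},b\rangle-g_{ij})^2$ and

$$F_{i,b}(x)=\|x-b\|^2-\|f_i-b\|^2-2\pi(i,b).$$

Let $(i,b)$ be random with finite support, and let $(i',b')$ be an independent copy. At $x=\mathbb Ef_i$,

$$\begin{aligned}\mathbb E\big[\|x-b\|^2-\|f_i-b\|^2\big]&=\tfrac12\mathbb E\big[2\langle f_i-f_{i'},b-b'\rangle-\|f_i-f_{i'}\|^2\big]\\&\le\tfrac12\mathbb E\langle e_{ii'},b-b'\rangle^2 .\end{aligned}$$

By antisymmetry,

$$\langle e_{ii'},b-b'\rangle=(\langle e_{ii'},b\rangle-g_{ii'})+(\langle e_{i'i},b'\rangle-g_{i'i}).$$

The preceding bound is therefore at most $2\mathbb E\pi(i,b)$.

Thus every finite convex combination of the functions $F_{i,b}$ is nonpositive somewhere on the convex hull of the $f_i$. These functions are convex and continuous, and the hull is compact. By the minimax theorem, any finitely many of them are nonpositive at a common point. By compactness, all of them are. ∎

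*Theorem 2.* Put $t=\sigma_n\sqrt{2(1+1/u)p_0\Lambda}$, and assume $\omega(t)<\infty$. We first estimate a linear functional. For $\|e\|\le1$ and $|T|\le2p_0$, the function

$$\varphi(v)=\sup\{\langle e,\delta\rangle:\ \delta\in\mathcal F_T,\ |X\delta-v|\le t\}$$

is concave on $\mathbb R^n$ and nonnegative near zero, and $\varphi(0)\le\omega(t)$. It therefore has a supergradient $z$ at zero. Evaluate the supergradient inequality at $v=X\delta-tz/|z|$, or at $v=X\delta$ if $z=0$. By the symmetry of $\mathcal F$,

$$|\langle e,\delta\rangle-\langle z,X\delta\rangle|+t|z|\le\omega(t)\qquad\text{for all }\delta\in\mathcal F_T.\tag{17}$$

Generate an independent copy $\xi'$ of $\xi$, and set $y'=y+\sqrt u\,\xi'$ and $y''=y-\xi'/\sqrt u$. These vectors are independent, with noise variances $(1+u)\sigma_n^2$ and $(1+1/u)\sigma_n^2$.

Put $f_S=O_S(y')$. Order each pair of distinct sets $S,S'$ in a fixed way, and take $z$ from (17) with $e=e_{SS'}$ and $T=S\cup S'$. Set $g_{SS'}=\langle z,y''\rangle=-g_{S'S}$. Let $\check\beta$ be the point given by Lemma 1. Both choices can be made measurably by taking the element of minimal norm.

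Let $\beta\in\mathcal F_S$, and condition on $y'$. By (17), for every $S'$,

$$|\langle e_{SS'},\beta\rangle-g_{SS'}|\le\omega(t)\max\{1,|\zeta_{S'}|/t\},\qquad\zeta_{S'}\sim N\big(0,(1+1/u)\sigma_n^2\big).$$

There are at most $e^{p_0\Lambda}$ sets $S'$, so

$$\mathbb E\max_{S'}\max\{1,\zeta_{S'}^2/t^2\}\le1+\int_1^\infty e^{p_0\Lambda(1-x)}\,dx\le2 .$$

Take expectations in Lemma 1 with $i=S$ and $b=\beta$ to obtain the claim. By Jensen's inequality, averaging over $\xi'$ removes the randomization. ∎

### S1.6 Proof of Theorem 3

Recall that $\bar\tau_m\asymp m^\eta$.

*Upper bounds.* Theorem 2 with $\mathcal F=\mathbb K^{(m)}$ gives the term $\Lambda/u$. Least squares over the union of the $\mathbb K_{S,m}$, $|S|=p_0$, satisfies

$$|X(\tilde\beta-\beta)|\le2\max_{|T|\le2p_0}|P_{T,m}\xi| .$$

By the chi-square tail bound and a union bound, its risk is at most $C\sigma_n^2\bar\tau_mp_0(m+\Lambda)$.

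*First lower bound.* There are $N\ge8$ sets of size $p_0$, with pairwise symmetric differences at least $p_0/2$ and $\log N\ge cp_0\Lambda$. This follows from Massart (2007, Lemma 4.10), or from taking eight disjoint sets when that lemma gives fewer.

Let $f_S$ have components $t\phi_m$ on $S$, where $t^2=c'\sigma_n^2m^\eta\Lambda$. The constant oracle $O_S\equiv f_S$ has zero risk at $f_S$. For small $c'$, Assumption 3 bounds the pairwise Kullback–Leibler divergences by $\frac13\log N$. Fano's inequality gives

$$\mathrm{Price}_m(u)\ge c\,\sigma_n^2m^\eta p_0\Lambda.\tag{18}$$

*Second lower bound.* We let the support tell the oracle which of many codebooks contains the coefficient. Fix $S_0$ of size $\lceil p_0/2\rceil$. The number $N$ of sets $S\supseteq S_0$ of size $p_0$ satisfies $\log N\ge cp_0\Lambda$. Put

$$d=\big\lfloor c'p_0\min\{\Lambda/\bar u,\,m\}\big\rfloor .$$

If $d=0$, then (18) already proves the theorem's lower bound. Otherwise, for small $c'$,

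$$d\le p_0m/4,\qquad3ud+91\sqrt d\le\log N.\tag{19}$$

Restrict $X$ to the predictors in $S_0$ and the frequencies in $(\lfloor m/2\rfloor,m]$. Its singular vectors provide orthogonal $\delta_1,\dots,\delta_d$ with orthogonal images, which we normalize by $|X\delta_i|=\sigma_n$. Assumption 3 gives $\|\delta_i\|^2\ge c\sigma_n^2m^\eta$.

For $\vartheta\in\{-1,1\}^d$, put $\beta_\vartheta=\sum_i\vartheta_i\delta_i$. The statistics $x_i=\langle X\delta_i,y\rangle/\sigma_n^2$ are sufficient for $\vartheta$. They are independent $N(\vartheta_i,v)$, with $v=1$ for the estimator and $v=1+u$ for the oracle.

For uniform $\vartheta$, the log ratio of the conditional density of $x$ to its marginal density is

$$\imath_v(\vartheta,x)=\sum_{i=1}^d\log\frac2{1+e^{-2\vartheta_ix_i/v}} .$$

Each summand is a 1-Lipschitz function of $2/v+2g/\sqrt v$, with $g$ standard normal. Its variance is thus at most 4, and its mean $\mathcal I(v)\ge0$ satisfies $|\mathcal I(1+u)-\mathcal I(1)|\le3u$.

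Set $t_1=d\,\mathcal I(1+u)-30\sqrt d$ and $J=\lceil e^{t_1-10}\rceil$. Give each of the $N$ sets $S$ a codebook of $J$ independent uniform sign vectors. The oracle $O_S$ returns $\beta_\vartheta$ for the first word $\vartheta$ of its codebook with $\imath_{1+u}(\vartheta,x)>t_1$, and returns zero if there is none. The oracles of all other sets return zero.

Draw $S$ and one word of its codebook uniformly. By Chebyshev's inequality, the true word fails the threshold with probability at most $4/900$. By Markov's inequality, an independent word passes it with probability at most $e^{-t_1}$. Averaged over codebooks, the decoding error $p_e$ therefore satisfies

$$\mathbb Ep_e\le4/900+(J-1)e^{-t_1}\le0.005 .$$

An estimator that does not know $S$ faces all $NJ$ words, with $v=1$. Let $\mathrm{TV}_i$ be the total variation distance between two laws of $(x,\vartheta_i)$: one with $\vartheta$ drawn from these words, and one with $\vartheta$ uniform on the cube.

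The density ratio of these laws is an average of $NJ$ independent likelihood ratios of mean one. At the word that generated the data, the log likelihood ratio is $\imath_1$ with its $i$th summand replaced by $\log2$. It exceeds $t_2=d\,\mathcal I(1)+30\sqrt d+1$ with probability at most $4/900$.

Truncate each likelihood ratio at $e^{t_2}$. Bound the truncated average by its standard deviation and the rest by its mean. This soft covering argument gives

$$\mathbb E\,\mathrm{TV}_i\le\frac4{900}+\frac12\Big(\frac{e^{t_2}}{NJ}\Big)^{1/2}\le0.005,$$

because $t_2-\log(NJ)\le3ud+60\sqrt d+11-\log N\le-20$ by (19).

Under the uniform law on the cube, every guess of $\vartheta_i$ errs with probability at least $\Phi(-1)>0.158$, where $\Phi$ is the standard normal distribution function. A wrong sign of $\langle\tilde\beta,\delta_i\rangle$ costs at least $\|\delta_i\|^2$. A decoding error costs the oracle at most $4\sum_i\|\delta_i\|^2$. Hence, for fixed codebooks, the average excess risk of any estimator over the oracle is at least

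$$\sum_i\|\delta_i\|^2\,(0.158-\mathrm{TV}_i-4p_e).$$

The mean of this quantity over codebooks exceeds $\frac18\sum_i\|\delta_i\|^2$. Some choice of codebooks therefore gives

$$\mathrm{Price}_m(u)\ge c\,\sigma_n^2m^\eta d .$$

Together with (18), this proves the lower bound. In the last assertion of the theorem, necessity follows from (18), and sufficiency from the choice $u_n=\sqrt{\Lambda/m}$. ∎

### S1.7 Proof of Corollary 2

Let $|T|\le2k$ and $q\le M$. For $\delta$ supported on $T$, Assumption 3 gives

$$\|(Z_{T,q}X-\mathrm{Id})\delta\|\le(1+c_1)\|\delta^{(q)\perp}\|.\tag{20}$$

*Part (i).* Injectivity implies $M\le n$, so $L\to\infty$ and $L=o(m_n)$. Take $m=\lceil C(n/\sqrt L)^{2/(4s+2\eta+1)}\rceil$ with $C$ large. Then $m\le M$ eventually, $m/m_n\to\infty$, and

$$B_m\le c_1R^2p_0m^{-2s-\eta}\le k\lambda_m,\qquad\Delta_m^2=O(p_0m^{-2s})=o(p_0r_n).$$

Since $\varrho\le2$, every $h$ admissible in $\mathcal R_M$ satisfies $\mathbb E\|h^{(q)\perp}\|^2\le Cp_0q^{-2s}$. By (20), $\mathcal R_M(Z_{\mathcal A,\lceil m_n\rceil})\le Cp_0r_n$. It suffices, then, to consider maps $G$ with $\mathcal R_M(G)\le Cp_0r_n$. These satisfy $\|G\|_{\rm HS}^2\le Cp_0m_n^{\eta+1}$.

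We modify $G$ so that $\chi$ is bounded. Fix $t>1$, and put

$$T=\hat{\mathcal A}_{\hat m}\cup\mathcal A,\qquad q_0=\lceil t^{-\eta-2s}m_n\rceil,\qquad q_1=\lceil tm_n\rceil .$$

Let $\Pi$ project on the span of $(GX-\mathrm{Id})\mathbb K_{T,q_0}$ and the $kq_0$ leading left singular vectors of $G$. Its rank is at most $3kq_0$. Define

$$G'=(\mathrm{Id}-\Pi)G+\Pi Z_{T,q_1}.$$

Orthogonality and (20) give, for large $n$,

$$\mathcal R_M(G')\le\mathcal R_M(G)+Cp_0q_1^{-2s}+3c_1kq_0\sigma_n^2q_1^\eta\le\mathcal R_M(G)+Ct^{-2s}p_0r_n .$$

The map $(\mathrm{Id}-\Pi)(GX-\mathrm{Id})$ vanishes on $\mathbb K_{T,q_0}$. On the higher frequencies of $T$, the squared norm of $X$ is at most $c_1q_0^{-\eta}$, while

$$\|(\mathrm{Id}-\Pi)G\|^2\le\|G\|_{\rm HS}^2/(kq_0)\le C_tm_n^\eta .$$

With (20), this shows that $\chi(G')\le C_t'$. Apply Theorem 1(ii) to $G'$, and use $\mathcal R_m\le\mathcal R_M$. Letting $n\to\infty$ and then $t\to\infty$ proves the claim.

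*Part (ii).* The upper bound on $\mathcal M(\mathcal F_S)$ follows from (20) with $q=\lceil m_n\rceil$. For the lower bound, give the frequencies in $(q,2q]$ of each predictor in $S$ the coefficients $\pm cq^{-s-1/2}$. These vectors lie in $\mathcal F_S$, and one sign change has bounded Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal M(\mathcal F_S)\ge cp_0r_n$.

Let $T_S$ be minimax on $\mathcal G_S$ up to $o(p_0r_n)$, and put $O_S(y)=\sqrt{1+u}\,T_S(y/\sqrt{1+u})$. Since $\mathcal G$ is star-shaped,

$$\sup_{\beta\in\mathcal G_S}\mathrm{Risk}_u(O_S,\beta)\le(1+u)\mathcal M(\mathcal G_S)+o(p_0r_n).$$

By (20), $\omega^2(x)\le C(x^2q^\eta+p_0q^{-2s})$ for every $q\le M$. Take $u=\sqrt{\Lambda/m_n}\to0$ and $q=\lceil tm_n\rceil$. The remainder in Theorem 2 is then at most $\{o(1)+Ct^{-2s}\}p_0r_n$. Let $t\to\infty$. ∎
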